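\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{condG}{Condition $G$}
\newtheorem*{condE}{Condition $E$}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hs}{\mathcal H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title{Only kernel tests inherit the central limit theorem\\ beyond the mixing rate $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
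\maketitle

\begin{abstract}
Many non-parametric tests take the supremum of a linear statistic over a class of weights. For kernel tests, Fern\'andez and Rivera proposed to obtain the limit of the supremum by lifting the central limit theorem for a single weight. We determine which classes admit such a lifting for stationary data. Fix a marginal distribution and a rate $b_n$ with $nb_n$ unbounded, and consider the sequences with mixing coefficients $\beta(n)\le b_n$ that satisfy the central limit theorem, with convergence of variances, for each bounded weight. We prove that a bounded countable class is Donsker for all of them if and only if, outside a null set, it lies in the unit ball of a reproducing kernel Hilbert space with bounded kernel. For every other class the supremum can diverge along a subsequence. The threshold is exact: when $\beta(n)=O(1/n)$, the lifting holds for every class with uniform entropy $O(\eps^{-p})$, $p<2$. In particular, the Kolmogorov--Smirnov statistic inherits the central limit theorem precisely at the rates $O(1/n)$. At any slower rate, its block wild bootstrap test can have Type-I error approaching one along a subsequence, while kernel tests remain asymptotically exact.
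\end{abstract}

\section{Introduction}

This paper asks which tests can be justified by looking at one weight function at a time. Suppose that we observe $X_1,\ldots,X_n$ from a stationary sequence and wish to test the hypothesis that its marginal distribution is $P$. Each bounded weight $\omega$ gives a linear test-statistic $S_n(\omega)$, and each class $\F$ of weights gives an aggregated one:
\begin{equation}\label{eq:def}
S_n(\omega)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\omega(X_i)-\int\omega\,dP\Big),\qquad \Psi_n=\sup_{f\in\F}S_n(f)^2 .
\end{equation}
Indicators of half-lines lead to the Kolmogorov--Smirnov test. The unit ball of a reproducing kernel Hilbert space (RKHS) leads to a kernel test, namely the one-sample maximum mean discrepancy \cite{gretton}. The usual reason for preferring the second choice is that $\Psi_n$ then has a closed form.

Fern\'andez and Rivera \cite{FR} proposed to analyse kernel tests by reusing what is already known about $S_n(\omega)$ for fixed $\omega$. They showed that asymptotic normality for each $\omega$ in the RKHS, together with a trace condition and a tightness condition, is necessary and sufficient for $S_n$ to converge to a Gaussian functional. The same viewpoint has been used for censored and truncated data \cite{EU}, and kernel tests for dependent data have been studied in \cite{LN,CSG,DFG}. The programme raises a question about kernels themselves. Is the passage from one weight to the supremum available for any class that is small enough, or is it special to RKHS balls?

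Empirical process theory suggests the first answer. If the absolute regularity coefficients $\beta(n)$ are summable, then every bounded class with a finite uniform entropy integral is Donsker \cite{Rio98}; see also \cite{AY,DMR}. Other results transfer a limit theorem from one family of functions to another. Dehling, Durieu and Voln\'y \cite{DDV} obtain Donsker's theorem from the central limit theorem and a fourth moment bound for Lipschitz functions. Radulovi\'c and Wegkamp \cite{RW} pass from half-lines to functions of bounded variation. For scalar diffusions, the existence of a tight Gaussian limit is already sufficient \cite{vdVvZ}. We are not aware of a description of the classes for which the scalar central limit theorem is enough.

We show that both answers occur, and that the mixing rate $1/n$ separates them. Assume that the central limit theorem holds, with convergence of variances, for every bounded weight. Informally, our results are the following.
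\begin{itemize}
\item[i)] If $n\beta(n)$ is allowed to be unbounded, however slowly it grows, then $\Psi_n$ is guaranteed to converge, or even to stay bounded in probability, \emph{if and only if} $\F$ lies in an RKHS ball with bounded kernel. This holds for each prescribed $P$. See Theorem~\ref{thm:main}.
\item[ii)] If $n\beta(n)$ is bounded, then $\Psi_n$ converges for all classes of uniform entropy $O(\eps^{-p})$ with $p<2$, and so for all Vapnik--Chervonenkis (VC) classes. See Theorem~\ref{thm:threshold}.
\end{itemize}

The sufficiency of RKHS balls in i) is the easy part. It follows from the theorem of \cite{FR}, the little Grothendieck theorem and a category argument. Our main contributions are the necessity in i) and the matching result ii).

For necessity we use the dual formula for the factorisation norm $\gamma_2$ \cite{LSS}. It produces random perturbations of $P$ that no fixed weight detects, but that some member of $\F$ always detects. This phenomenon is related to the divergence of orthogonal series and to the characterisations of Hilbert space in \cite{KP,Kw}. We insert the perturbations into the data during rare, long episodes, a familiar device in counterexamples for mixing sequences \cite{Dav,GV}. For ii) we use maximal coupling, as Rio \cite{Rio98} does. Here the coefficients need not be summable, so the contributions of the different time scales cannot simply be added. We instead couple at every dyadic time scale and match each scale with one level of a chaining argument.

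Section~\ref{sec:conv} states and proves the two theorems. Section~\ref{sec:app} applies them to classical tests, to the wild bootstrap and to means in Banach spaces. Throughout, $\nu(\omega)=\int\omega\,d\nu$ for a finite signed measure $\nu$, and we put $\|\nu\|_\F=\sup_{f\in\F}|\nu(f)|$ and $\|\nu\|_\TV=|\nu|(\X)$. The arrows $\overset{\Prob}\to$ and $\overset{\mathcal D}\to$ denote convergence in probability and in distribution.

\section{Convergence of aggregated linear test-statistics}\label{sec:conv}

Let $P$ be a Borel probability measure on a Polish space $\X$, and let $\F$ be a countable class of measurable functions $\X\to[-1,1]$. Countability only serves to avoid questions of measurability. Half-lines, or the ball of a separable RKHS, can be replaced by a countable subclass without changing $\Psi_n$.

We call $\F$ a \emph{kernel class} for $P$ if there are a Borel set $\X_0$ with $P(\X_0)=1$ and a bounded positive definite kernel $K$ on $\X_0$ such that the unit ball of its RKHS $\Hs$ contains the restriction of every $f\in\F$. We may replace $\Hs$ by the closed span of these restrictions. Then $\Hs$ is separable and its kernel is still bounded. Its elements are measurable, because convergence in $\Hs$ implies uniform convergence. We extend them by zero outside $\X_0$.

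Let $(X_i)_{i\in\Z}$ be strictly stationary with marginal $P$. Its coefficient $\beta(n)$ is the largest difference, over all events, between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge n}$ and the product of their laws. A \emph{rate} is a non-increasing sequence $(b_n)_{n\ge1}$ in $(0,1]$ that tends to zero. We regard $S_n$ in \eqref{eq:def} as a random signed measure and write $\sigma_n(\omega)^2=\E S_n(\omega)^2$. The information to be lifted is the ordinary central limit theorem.

\begin{condG}
For every bounded measurable $\omega$, the sequence $\sigma_n(\omega)$ has a finite limit $\sigma(\omega)$, and $S_n(\omega)\overset{\mathcal D}\to N(0,\sigma(\omega)^2)$.
\end{condG}

No uniformity in $\omega$ is required. The condition holds when $\sum_n\beta(n)<\infty$, but it does not itself assume any mixing. We say that $\F$ is \emph{Donsker} for $(X_i)$ if $S_n$ converges in distribution in $\ell^\infty(\F)$ to a tight centred Gaussian process $S$. In that case $\Psi_n\overset{\mathcal D}\to\|S\|_\F^2$.

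\begin{theorem}\label{thm:main}
Let $(b_n)$ be a rate with $\limsup_n nb_n=\infty$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\F$ is a kernel class for $P$.
\item $\F$ is Donsker for every stationary sequence with marginal $P$ that satisfies Condition~$G$.
\item $\Psi_n=O_p(1)$ for every stationary sequence with marginal $P$ that satisfies Condition~$G$ and has $\beta(n)\le b_n$ for all $n\ge1$.
\end{enumerate}
If (i) fails, there are a sequence as in (iii) and sample sizes $n_k\to\infty$ such that $\Psi_{n_k}\overset{\Prob}\to\infty$.
\end{theorem}

The assumption on the rate cannot be weakened. To see this, let $N(\eps,\F,L^2(Q))$ denote the usual covering number and consider the following entropy condition.

\begin{condE}
There are $A<\infty$ and $p\in(0,2)$ such that $\log N(\eps,\F,L^2(Q))\le A\eps^{-p}$ for all $\eps>0$ and all probability measures $Q$.
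\end{condE}

It is satisfied by bounded VC-subgraph classes and by their convex hulls \cite[Section 2.6]{vdVW}.

\begin{theorem}\label{thm:threshold}
Let $\F$ satisfy Condition~$E$. Then $\F$ is Donsker for every stationary sequence that satisfies Condition~$G$ and has $\beta(n)=O(1/n)$.
\end{theorem}

Together, the theorems settle the question for these classes at every rate.

\begin{corollary}\label{cor:dichotomy}
Let $\F$ satisfy Condition~$E$ and let $(b_n)$ be any rate. Then $\F$ is Donsker for all stationary sequences with marginal $P$ that satisfy Condition~$G$ and $\beta(n)\le b_n$ if and only if
\[
\sup_n nb_n<\infty\qquad\text{or}\qquad \F\text{ is a kernel class for }P.
\]
\end{corollary}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:threshold}}

Both proofs use the little Grothendieck theorem \cite[Section 5]{Pisier}. It says that for every bounded linear map $L$ from $L^\infty(P)$ to a Hilbert space, there is a positive functional $\Lambda$ of norm one on $L^\infty(P)$ with
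\begin{equation}\label{eq:GT}
\|L\omega\|^2\le 2\|L\|^2\Lambda(\omega^2)\qquad\text{for all }\omega .
\end{equation}
In particular, $\sum_k\|L\omega_k\|^2\le2\|L\|^2\,\|\sum_k\omega_k^2\|_\infty$.

\begin{proposition}\label{prop:var}
Under Condition~$G$ the following hold.
\begin{enumerate}
\item There is $C_0<\infty$ such that $\sigma_n(\omega)\le C_0\|\omega\|_\infty$ for all $n$ and $\omega$.
\item The quantity $s(\eta)=\sup\{\sigma_n(\omega):n\ge1,\ \|\omega\|_\infty\le2,\ P(|\omega|)\le\eta\}$ tends to $0$ as $\eta\to0$.
\item For each $n$ there is a probability measure $Q_n$ with $\sigma_n(\omega)^2\le2C_0^2Q_n(\omega^2)$ for all bounded $\omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\sigma_n(\omega)^2\le nP(\omega^2)$. Thus $S_n$ is a bounded operator from $L^\infty(P)$ to $L^2(\Prob)$, and item 1 is the uniform boundedness principle.

For item 2 we follow the proof of the Vitali--Hahn--Saks theorem. The unit ball $U$ of $L^\infty(P)$ is complete in the $L^2(P)$ metric, and each $\sigma_n^2$ is continuous on it. Fix $\eps>0$. The closed sets
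\[
\{\omega\in U:|\sigma_n(\omega)^2-\sigma_m(\omega)^2|\le\eps/3\text{ for all }n\ge m\},\qquad m\ge1,
\]
cover $U$, so one of them has an interior point $\omega_0$. On a small enough neighbourhood of $\omega_0$ we then have $|\sigma_n(\omega)^2-\sigma_n(\omega_0)^2|\le\eps$ for all $n$. Let $h\in U$ vanish outside a set $D$, and put $\omega_1=\omega_0\ind_{D^c}$. If $P(D)$ is small enough, then $\omega_1$ and $\omega_1\pm h$ lie in that neighbourhood, and
\[
2\sigma_n(h)^2=\sigma_n(\omega_1+h)^2+\sigma_n(\omega_1-h)^2-2\sigma_n(\omega_1)^2\le4\eps .
\]
Given $\omega$ as in the definition of $s(\eta)$, take $D=\{|\omega|>\sqrt\eta\}$, so that $P(D)\le\sqrt\eta$. For small $\eta$ this yields $\sigma_n(\omega)\le2\sqrt{2\eps}+C_0\sqrt\eta$.

For item 3, apply \eqref{eq:GT} to $S_n$. By the Yosida--Hewitt decomposition \cite{YH}, $\Lambda=Q+\Lambda'$, where $Q$ is a measure of mass at most one and $\Lambda'\ge0$ is concentrated on each of a sequence of sets $D_j$ with $P(D_j)\to0$. Hence $\sigma_n(\omega\ind_{D_j^c})^2\le2C_0^2Q(\omega^2)$. Let $j\to\infty$, and add a multiple of $P$ to $Q$ to obtain a probability measure.
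\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Clearly (ii) implies (iii).

\begin{proof}[Proof that (i) implies (ii)]
Let $(\phi_k)$ be an orthonormal basis of $\Hs$ and put $\kappa=\sup_xK(x,x)$. The functions $u_i=\sum_{k>i}\phi_k^2$ are bounded by $\kappa$ and decrease pointwise to zero. Fix $\delta>0$ and let $D_i=\{u_i>\delta\}$. Applying \eqref{eq:GT} to $\omega\mapsto S_n(\omega)$ and to $\omega\mapsto S_n(\omega\ind_{D_i})$ gives
\[
\sum_{k>i}\sigma_n(\phi_k)^2\le2\sum_{k>i}\sigma_n(\phi_k\ind_{D_i^c})^2+2\sum_{k>i}\sigma_n(\phi_k\ind_{D_i})^2\le4C_0^2\delta+4\kappa\,s(P(D_i))^2 .
\]
Since $P(D_i)\to0$ and $\delta$ is arbitrary,
\begin{equation}\label{eq:tail}
\lim_{i\to\infty}\sup_n\sum_{k>i}\sigma_n(\phi_k)^2=0 .
\end{equation}
Theorem 1 of \cite{FR} states that $S_n$ converges in distribution in the dual space $\Hs^\star$ to a centred Gaussian element under three conditions. Each $S_n(\omega)$, $\omega\in\Hs$, must be asymptotically centred normal, with a continuous covariance form. That form must have finite trace. Finally, $\lim_i\limsup_n\Prob(\sum_{k>i}S_n(\phi_k)^2\ge\eps)=0$ for all $\eps>0$. The first follows from Condition~$G$ and Proposition~\ref{prop:var}, and the other two follow from \eqref{eq:tail}. Almost surely all observations lie in $\X_0$, and restriction from $\Hs^\star$ to $\ell^\infty(\F)$ is linear and continuous. This proves (ii).
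\end{proof}

For the remaining implication we first construct the perturbations. For a finite real matrix $\mathbf A=(A_{fx})$, let $\gamma_2(\mathbf A)$ be the least $\gamma$ such that $A_{fx}=\langle y_f,z_x\rangle$ for some Euclidean vectors with $|y_f|\le1$ and $|z_x|\le\gamma$. By \cite[Theorem 9]{LSS} (see also \cite[Theorem 2.4]{MNT}) and the duality between the trace and operator norms,
\begin{equation}\label{eq:dual}
\gamma_2(\mathbf A)=\max\Big\{\sum_{f,x}u_fA_{fx}v_xO_{fx}\ :\ |u|=|v|=1,\ \|O\|_{\mathrm{op}}\le1\Big\}.
\end{equation}

\begin{lemma}\label{lem:perturb}
Suppose that $\F$ is not a kernel class for $P$, and let $\eps,\Gamma>0$. There is a symmetric random signed measure $\mu$, taking finitely many values, each with a bounded density with respect to $P$, such that
\[
\mu(1)=0,\qquad \|\mu\|_\F>\Gamma,\qquad \E\mu(\omega)^2\le\eps^2\|\omega\|_\infty^2\quad\text{for all bounded }\omega .
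\]
\end{lemma}

\begin{proof}
Enumerate $\F=\{f_1,f_2,\ldots\}$. Let $\X_0$ be the set of $x$ for which all the sets
\[
U_m(x)=\{x':|f_j(x')-f_j(x)|<1/m\text{ for }j\le m\},\qquad m\ge1,
\]
have positive $P$-measure. This is the preimage of the support of the law of $(f_j)_{j\ge1}$ in $[-1,1]^{\mathbb N}$. Hence it is Borel and $P(\X_0)=1$.

We claim that the numbers $\gamma_2\big((f(x))_{f\in F,x\in J}\big)$, for finite $F\subset\F$ and $J\subset\X_0$, are unbounded. Suppose they are bounded by $\gamma$. Each factorisation gives a kernel $K_{F,J}(x,x')=\langle z_x,z_{x'}\rangle$ on $J$, bounded by $\gamma^2$, such that $K_{F,J}-f\otimes f$ is positive definite on $J$ for $f\in F$. Extend these kernels by zero and order the pairs $(F,J)$ by inclusion. By Tychonoff's theorem the resulting net has a pointwise cluster point $K$. This is a bounded kernel on $\X_0$, and $K-f\otimes f$ is positive definite for every $f\in\F$. The last property says that $f$ lies in the unit ball of the RKHS of $K$, contrary to the hypothesis.

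Take such a matrix $\mathbf A$ with $\gamma=\gamma_2(\mathbf A)>3+3\Gamma/\eps$, and let $u,v,O$ attain the maximum in \eqref{eq:dual}. Put $w_f=\sum_xA_{fx}v_xO_{fx}$. Then $\langle u',w\rangle\le\gamma$ for all unit vectors $u'$, with equality at $u$. Therefore $w=\gamma u$. Draw $f\in F$ with probability $u_f^2$ and define
\[
\mu_0=\frac1{u_f}\sum_{x\in J}O_{fx}v_xP_x,\qquad P_x=P(\,\cdot\mid U_m(x)).
\]
As $m\to\infty$ we have $\mu_0(f)\to w_f/u_f=\gamma$. Fix $m$ so that $\mu_0(f)\ge\gamma-1$ for every possible draw. Since $O$ is a contraction,
\[
\E\mu_0(\omega)^2\le\sum_{f\in F}\Big(\sum_xO_{fx}v_xP_x(\omega)\Big)^2\le\sum_xv_x^2P_x(\omega)^2\le\|\omega\|_\infty^2 .
\]
In particular, the event $|\mu_0(1)|\le2$ has probability at least $3/4$. Let $\mu_1$ have the law of $\mu_0-\mu_0(1)P$ conditioned on this event. Then $\mu_1(1)=0$ and $\|\mu_1\|_\F\ge\gamma-3$. Moreover,
\[
\E\mu_1(\omega)^2\le\tfrac43\|\omega-P(\omega)\|_\infty^2\le9\|\omega\|_\infty^2 .
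\]
To obtain $\mu$, multiply $\mu_1$ by $\eps/3$ and by an independent uniform sign.
\end{proof}

The role of the rate $1/n$ can now be seen. Sampling from $P+a\mu$ for $N$ steps shifts $S_n$ by about $\mu$ when $n=(aN)^2$. One such episode in every $n$ steps makes $N\beta(N)$ of order at most $a^{-2}$. The strength $a$ may have to be very small, but it does not depend on $N$. So any unbounded allowance for $N\beta(N)$ is enough.

\begin{proof}[Proof that (iii) implies (i), and of the last assertion]
Suppose that $\F$ is not a kernel class.

\medskip\noindent\emph{Step 1: construction.}
For $k=1,2,\ldots$ in turn, make the following choices. Take any $\Gamma_k\ge k$. Take $\mu_k$ from Lemma~\ref{lem:perturb} with $\eps=2^{-k}$ and $\Gamma=\Gamma_k$. Take $a_k\in(0,1]$ such that $a_k|\mu_k|\le2^{-k}P$ for all values of $\mu_k$. Finally, take an integer $N_k$ such that $q_k=(a_kN_k)^{-2}$ satisfies
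\begin{equation}\label{eq:Nk}
4N_kq_k\le2^{-k}b_{2N_k}.
\end{equation}
This says that $N_kb_{2N_k}\ge2^{k+2}a_k^{-2}$. It has arbitrarily large solutions $N_k$, because $(b_n)$ is monotone and $nb_n$ is unbounded.

For $k\ge1$ and $t\in\Z$, let $\xi_{k,t}$ be Bernoulli with parameter $q_k$, and let the mark $\mu_{k,t}$ be a copy of $\mu_k$. All these \emph{hidden variables} are independent. Put
\[
I_{k,t}=\xi_{k,t}\prod_{t-N_k<t'<t}(1-\xi_{k,t'}),\qquad
M_{k,i}=a_k\sum_{i-N_k<t\le i}I_{k,t}\mu_{k,t},\qquad
P_i=P+\sum_{k\ge1}M_{k,i}.
\]
At most one term of $M_{k,i}$ is non-zero. Hence $|M_{k,i}|\le2^{-k}P$ and $P_i$ is a probability measure. Given the hidden variables, draw $X_i$ from $P_i$, using an independent uniform variable for each $i$. The sequence $(X_i)$ is stationary. Its marginal is $P$ because the marks are symmetric.

\medskip\noindent\emph{Step 2: the mixing rate.}
Replace the hidden variables at times $t\le0$ by independent copies, keep all other variables, and call the new observations $X_i'$. For $m\ge1$, the sequence $(X_i')_{i\ge m}$ has the law of $(X_i)_{i\ge m}$ and is independent of $(X_i)_{i\le0}$. So $\beta(m)$ is at most the probability that the two futures differ.

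The measure $M_{k,i}$ only involves times in $(i-2N_k,i]$. Thus level $k$ is unchanged for all $i\ge m$ if $2N_k\le m$. It is also unchanged if both copies of $\xi_{k,t}$ vanish for all $-2N_k<t\le0$. By \eqref{eq:Nk},
\[
\beta(m)\le\sum_{k:\,2N_k>m}4N_kq_k\le\sum_{k:\,2N_k>m}2^{-k}b_{2N_k}\le b_m .
\]

\medskip\noindent\emph{Step 3: Condition $G$.}
Let $c_{k,t}$ be the number of integers in $[t,t+N_k)\cap[1,n]$. Then $S_n=D_n+\sum_kR_{k,n}$, where
\begin{equation}\label{eq:split}
D_n=\frac1{\sqrt n}\sum_{i=1}^n(\delta_{X_i}-P_i),\qquad
R_{k,n}=\frac1{\sqrt n}\sum_{i=1}^nM_{k,i}=\frac{a_k}{\sqrt n}\sum_tc_{k,t}I_{k,t}\mu_{k,t}.
\end{equation}
The marks are independent and centred, $c_{k,t}\le N_k$, and $\sum_tc_{k,t}=nN_k$. Therefore
\begin{equation}\label{eq:Rvar}
\E R_{k,n}(\omega)^2\le\frac{a_k^2q_k}{n}\sum_tc_{k,t}^2\;\E\mu_k(\omega)^2\le4^{-k}\|\omega\|_\infty^2 .
\end{equation}
For fixed $k$, the sequence $(M_{k,i}(\omega))_i$ is bounded, centred, stationary and $2N_k$-dependent. By \cite{HR}, $R_{k,n}(\omega)$ converges in distribution to a centred normal variable, and its variance converges to that of the limit. The levels are independent and \eqref{eq:Rvar} is summable uniformly in $n$. So the same two statements hold for $\sum_kR_{k,n}(\omega)$.

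Given the hidden variables, $D_n(\omega)$ is a normalised sum of independent, bounded, centred variables. By the ergodic theorem its conditional variance converges almost surely to the constant $\E D_1(\omega)^2$, which also equals $\E D_n(\omega)^2$. By Lindeberg's theorem its conditional characteristic function converges almost surely to that of the centred normal law with this variance. Hence $D_n(\omega)$ is asymptotically independent of $\sum_kR_{k,n}(\omega)$. The two are also uncorrelated, and Condition~$G$ follows.

\medskip\noindent\emph{Step 4: divergence.}
Let $n=n_k=\lceil k/q_k\rceil$, and let $\tau$ be the first $t\ge1$ with $\xi_{k,t}=1$. Let $\Omega_k$ be the event that $I_{k,\tau}=1$ and $\tau\le n-N_k$. Since $N_kq_k\le2^{-k}$,
\[
\Prob(\Omega_k^c)\le N_kq_k+e^{-k+N_kq_k}\to0 .
\]
Choose $f^*\in\F$, as a function of $\mu_{k,\tau}$, so that $|\mu_{k,\tau}(f^*)|>\Gamma_k$. On $\Omega_k$ we have $c_{k,\tau}=N_k$. So the term $t=\tau$ of $R_{k,n}(f^*)$ has absolute value at least
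\[
\frac{a_kN_k\Gamma_k}{\sqrt n}=\frac{\Gamma_k}{\sqrt{nq_k}}\ge\frac{\Gamma_k}{\sqrt{2k}} .
\]
Condition on all the Bernoulli variables and on $\mu_{k,\tau}$. Then $f^*$ is fixed, while all other marks remain independent with their original laws. The calculation in \eqref{eq:Rvar} shows that the sum of all other terms of $\sum_lR_{l,n}(f^*)$ has second moment at most $\sum_l4^{-l}\le1$. Conditioning on all hidden variables gives $\E D_n(f^*)^2\le1$. We conclude that
\begin{equation}\label{eq:diverge}
\|S_{n_k}\|_\F\ge\Gamma_k/\sqrt{2k}-O_p(1).
\end{equation}
As $\Gamma_k\ge k$, this proves that $\Psi_{n_k}\overset\Prob\to\infty$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:threshold}}

We use three tools. The first is Goldstein's maximal coupling \cite{Gold}, in the form of \cite[Theorem 5.1]{RioBook}. On an enlarged probability space there is a copy $(X_i')_{i\ge1}$ of $(X_i)_{i\ge1}$, independent of $(X_i)_{i\le0}$, such that
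\begin{equation}\label{eq:gold}
\Prob(X_i\ne X_i'\text{ for some }i\ge j)=\beta(j)\qquad\text{for all }j\ge1 .
\end{equation}
The second is a consequence of Bernstein's inequality \cite[Lemmas 2.2.9 and 2.2.10]{vdVW}. Suppose that each of $Z_1,\ldots,Z_N$ has variance at most $\rho^2$ and is a sum of independent centred variables bounded by $M$. Then
\begin{equation}\label{eq:bern}
\E\max_{j\le N}|Z_j|\le C\big(\rho\sqrt{\log(1+N)}+M\log(1+N)\big).
\end{equation}
The third is the maximal inequality of Lemma~\ref{lem:max} in Appendix~\ref{sec:aux}.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $\beta(j)\le B/j$ for all $j$, and put $\theta=1-p/2$. The letter $C$ denotes constants that depend only on $A,p,B$ and $C_0$. For $\eta>0$ let
\[
\G=\G_\eta=\{f-f':f,f'\in\F,\ P(|f-f'|)\le\eta\}.
\]
All subclasses of $\G$ and of $\G-\G$ are bounded by $4$ and satisfy Condition~$E$ with a constant $C$ in place of $A$. The finite-dimensional distributions of $S_n$ converge, by Condition~$G$ and linearity, and $\F$ is totally bounded in $L^1(P)$. By \cite[Theorems 1.5.4 and 1.5.7]{vdVW} it is therefore enough to prove
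\begin{equation}\label{eq:goal}
\lim_{\eta\to0}\limsup_{n\to\infty}\E\|S_n\|_{\G_\eta}=0 .
\end{equation}
The binary expansion of $n$ and stationarity give $\E\|S_n\|_\G\le\sum_{2^j\le n}\sqrt{2^j/n}\;\E\|S_{2^j}\|_\G$. So we may restrict $n$ to powers of two.

\medskip\noindent\emph{Step 1: halving the blocks.}
Let $\Sigma_T=\sum_{i=1}^T(\delta_{X_i}-P)$. For a power of two $T\le n$, let $S_{n,T}$ be $n^{-1/2}$ times the sum of $n/T$ independent copies of $\Sigma_T$. Then $S_{n,n}$ has the law of $S_n$, and $\E S_{n,T}(g)^2=\sigma_T(g)^2$.

In the block $X_{-T+1},\ldots,X_T$, replace the second half by $X_1',\ldots,X_T'$. This turns a block of length $2T$ into two independent blocks of length $T$. Doing so independently in $m=n/(2T)$ blocks gives a joint realisation with
\begin{equation}\label{eq:halve}
S_{n,2T}=S_{n,T}+\Delta_T,\qquad\Delta_T=\sum_{j=1}^mY_j,
\end{equation}
where the $Y_j$ are independent copies of $Y=n^{-1/2}\sum_{i=1}^T(\delta_{X_i}-\delta_{X_i'})$. We only compare expectations, so the couplings for different $T$ need not be defined together.

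Since $\sqrt nY$ is the difference of two copies of $\Sigma_T$, it is centred and
\begin{equation}\label{eq:Yvar}
\sum_j\E Y_j(g)^2\le2\sigma_T(g)^2 .
\end{equation}
Let $\zeta\le T$ be the number of $i\in\{1,\ldots,T\}$ with $X_i\ne X_i'$, so that $\|Y\|_\TV\le2\zeta/\sqrt n$. By \eqref{eq:gold}, $\Prob(\zeta\ge j)\le B/j$. This gives $\E\zeta^2\le2BT$ and $\E\zeta^{3/2}\le3B\sqrt T$. Hence $V=(\sum_j\|Y_j\|_\TV^2)^{1/2}$ satisfies
\begin{equation}\label{eq:V}
\E V^2\le4B,\qquad \E V\le\Big(\sum_j\E\|Y_j\|_\TV^{3/2}\Big)^{2/3}\le C\Big(\frac{\sqrt n}T\Big)^{1/3}.
\end{equation}

Let $T_0$ be the power of two in $(\sqrt n/2,\sqrt n]$, and put $T_k=2^{-k}T_0$ for $k\in\Z$. Fix an integer $r\ge1$. For large $n$, repeated use of \eqref{eq:halve} gives
\begin{equation}\label{eq:three}
\E\|S_n\|_\G\le\sum_{T_{-r}\le T<n}\E\|\Delta_T\|_\G+\sum_{T_r\le T<T_{-r}}\E\|\Delta_T\|_\G+\E\|S_{n,T_r}\|_\G ,
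\end{equation}
where the sums run over powers of two. We bound the three terms in turn.

\medskip\noindent\emph{Step 2: long blocks.}
By Lemma~\ref{lem:max}(a) and the second bound in \eqref{eq:V}, the first sum is at most $C2^{-r/3}$.

\medskip\noindent\emph{Step 3: blocks of length comparable to $\sqrt n$.}
The second sum has $2r$ terms. In each of them, $T$ and $m$ are comparable to $\sqrt n$, and $\|Y\|_\G\le4T/\sqrt n\le2^{r+2}$. For every fixed $M>0$, Lemma~\ref{lem:block} in Appendix~\ref{sec:aux} gives
\[
m\,\E\big(\|Y\|_\G\ind_{\{\|Y\|_\G>M\}}\big)\le2^{r+3}m\,\Prob\big(\|\Sigma_T\|_\F>M\sqrt n/4\big)\to0 .
\]
Apply Lemma~\ref{lem:max}(b), using \eqref{eq:Yvar} and \eqref{eq:V}, with $\rho=\sqrt2s(\eta)$. Let first $n\to\infty$ and then $M\to0$. The upper limit of the second sum is at most $Cr\,s(\eta)^\theta$.

\medskip\noindent\emph{Step 4: short blocks.}
Define $k^*$ by $T_{k^*}=1$, and in this step read $T_{k^*+1}$ as $1$. For $r\le k\le k^*$, apply Condition~$E$ to the measure $(Q_{T_k}+Q_{T_{k+1}})/2$ from Proposition~\ref{prop:var}. This gives a map $\pi_k:\G\to\G$, with at most $\exp(C2^{kp/2})$ values, such that
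\[
\sigma_{T_k}(g-\pi_kg)+\sigma_{T_{k+1}}(g-\pi_kg)\le2^{-k/2}\qquad\text{for all }g\in\G .
\]
Put $d_k=\E\sup_{g\in\G}|S_{n,T_k}(g-\pi_kg)|$. For $k<k^*$, \eqref{eq:halve} gives
\[
d_k\le\E\sup_g|\Delta_{T_{k+1}}(g-\pi_kg)|+\E\sup_g|S_{n,T_{k+1}}(\pi_{k+1}g-\pi_kg)|+d_{k+1}.
\]
In both expectations on the right, the independent summands are bounded by $8T_{k+1}/\sqrt n\le4\cdot2^{-k}$, and each sum has standard deviation at most $2\cdot2^{-k/2}$. By Lemma~\ref{lem:max}(b) with $M=4\cdot2^{-k}$, the first expectation is at most $C2^{-k\theta/2}$. The second involves at most $\exp(C2^{kp/2})$ functions. By \eqref{eq:bern} it is at most
\[
C\big(2^{-k/2}2^{kp/4}+2^{-k}2^{kp/2}\big)\le C2^{-k\theta/2}.
\]
The process $S_{n,1}$ is the empirical process of an independent sample. Lemma~\ref{lem:max}(b) applies to it with $V\le2$, $\rho=2^{-k^*/2}$ and $M=8\cdot2^{-k^*}$, and gives $d_{k^*}\le C2^{-k^*\theta/2}$. Summing over $k$ yields $d_r\le C2^{-r\theta/2}$. As $\pi_rg\in\G$, one more use of \eqref{eq:bern} gives
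\[
\E\|S_{n,T_r}\|_\G\le\E\sup_g|S_{n,T_r}(\pi_rg)|+d_r\le C\big(s(\eta)2^{rp/4}+2^{-r\theta/2}\big).
\]

Inserting the three bounds in \eqref{eq:three}, we obtain
\[
\limsup_n\E\|S_n\|_{\G_\eta}\le C\big(2^{-r/3}+2^{-r\theta/2}+r\,s(\eta)^\theta+2^{rp/4}s(\eta)\big).
\]
Let $\eta\to0$, using Proposition~\ref{prop:var}, and then let $r\to\infty$. This proves \eqref{eq:goal}.
\end{proof}

\section{Application to hypothesis testing}\label{sec:app}

\subsection{Kolmogorov--Smirnov and Cram\'er--von Mises tests}

Let $P$ be a distribution on $\R$ with infinite support, and let $\F=\{\ind_{(-\infty,t]}:t\in\mathbb Q\}$. This is a VC class, so it satisfies Condition~$E$. It is not a kernel class. Indeed, for a kernel class the identity $f(x)=\langle f,K(x,\cdot)\rangle_\Hs$ bounds the $\gamma_2$ norm of every matrix $(f(x))$ with $x\in\X_0$ by $\sup_xK(x,x)^{1/2}$. But any set of full measure is infinite, so these matrices include the triangular $m\times m$ matrix of ones for every $m$. Its $\gamma_2$ norm has order $\log m$ \cite{KP,MNT}. We obtain the following.

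\begin{corollary}\label{cor:KS}
Let $P$ have infinite support in $\R$, and let $(b_n)$ be a rate. Condition~$G$ implies Donsker's theorem for the empirical distribution function of every stationary sequence with marginal $P$ and $\beta(n)\le b_n$ if and only if $b_n=O(1/n)$. For any other rate, there is such a sequence whose Kolmogorov--Smirnov statistic tends to infinity in probability along a subsequence.
\end{corollary}

The same argument applies to half-spaces in $\R^d$ and to the monotone functions $\R\to[0,1]$. In contrast, the Cram\'er--von Mises statistic $\int S_n(\ind_{(-\infty,t]})^2dP(t)$ is the kernel statistic for $K(x,y)=P([\max(x,y),\infty))$. It converges under Condition~$G$ alone.

\subsection{Wild bootstrap resampling scheme}

Theorem~\ref{thm:main} shows that, outside kernel classes, critical values that are bounded in probability cannot control the level. One might hope that resampling raises the critical value when needed. We show that the usual block scheme does not.

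Fix block lengths $\ell_n\to\infty$ with $\ell_n=o(\sqrt n)$, such as $\ell_n=\lceil n^{1/3}\rceil$. Let $W_1,W_2,\ldots$ be independent standard normal variables, independent of the data, and define
\[
S_n^W=\frac1{\sqrt n}\sum_{i=1}^nW_{\lceil i/\ell_n\rceil}(\delta_{X_i}-P),\qquad\Psi_n^W=\|S_n^W\|_\F^2 .
\]
Given $\alpha\in(0,1)$, let $\hat c_n$ be the $(1-\alpha)$-quantile of $\Psi_n^W$ conditional on the data. The test rejects when $\Psi_n>\hat c_n$.

\begin{theorem}\label{thm:boot}
Consider stationary sequences with marginal $P$ that satisfy Condition~$G$.
\begin{enumerate}[label=(\alph*)]
\item If $\F$ is a kernel class, $\beta(n)\to0$, and $\sigma(f)>0$ for some $f\in\F$, then $\Prob(\Psi_n>\hat c_n)\to\alpha$.
\item Suppose that $\F$ satisfies Condition~$E$ and is not a kernel class. Then, for every rate with $\limsup_nnb_n=\infty$, there is such a sequence with $\beta(n)\le b_n$ and $\limsup_n\Prob(\Psi_n>\hat c_n)=1$.
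\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\ell=\ell_n$ and fix a bounded $\omega$. Given the data, $S_n^W(\omega)$ is centred normal with variance $(\ell/n)\sum_{j\le n/\ell}Z_j+O(\ell^2/n)$, where $Z_j$ is the copy of $S_\ell(\omega)^2$ computed from the $j$-th block. By Condition~$G$ these variables are uniformly integrable and their mean tends to $\sigma(\omega)^2$. After truncation at height $M$, non-adjacent ones have covariance at most $M^2\beta(\ell)$. Chebyshev's inequality now shows that the conditional variance tends to $\sigma(\omega)^2$ in probability. By polarisation the conditional covariances converge too.

For an orthonormal basis $(\phi_k)$ of $\Hs$ we also have
\[
\E\sum_{k>i}S_n^W(\phi_k)^2\le\sup_m\sum_{k>i}\sigma_m(\phi_k)^2,
\]
which tends to zero as $i\to\infty$ by \eqref{eq:tail}. Thus the conditional law of $S_n^W$ on $\Hs^\star$ converges in probability to the law of the Gaussian limit $S$ of $S_n$. The distribution function of $\|S\|_\F$ is positive and log-concave on $(0,\infty)$, so it is continuous there. It vanishes at $0$ because $\sigma(f)>0$ for some $f$. The claim follows.

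(b) We use the sequence built in Section~\ref{sec:proofmain}, with further requirements on $\Gamma_k$ and $N_k$. Inserting the multipliers in the sums over $i$ in \eqref{eq:split} gives $S_n^W=D_n^W+\sum_lR_{l,n}^W$. Lemma~\ref{lem:max}(a), applied conditionally on the hidden variables and the multipliers, gives $\E\|D_n^W\|_\F\le C$.

In $R_{l,n}^W$, the coefficient $c_{l,t}$ is replaced by a sum of $c_{l,t}$ multipliers. Its variance is at most $c_{l,t}\min(\ell_n,N_l)$. As in \eqref{eq:Rvar},
\[
\E R_{l,n}^W(\omega)^2\le\min(1,\ell_n/N_l)\|\omega\|_\infty^2 .
\]
The measure $R_{l,n}^W$ lies in the finite-dimensional span of the values of $\mu_l$. On this span, $\|\nu\|_\F\le\sum_j|\nu(\omega_j)|$ for some finite set of bounded functions $\omega_j$. Hence
\[
\E\|R_{l,n}^W\|_\F\le C_l\min(1,\ell_n/N_l)^{1/2},
\]
where $C_l$ depends on $\mu_l$ but not on $N_l$.

At stage $k$ of the construction, take $\Gamma_k=k(1+\sum_{l<k}C_l)$. Then take the solution $N_k$ of \eqref{eq:Nk} so large that $C_k(\ell_{n_j}/N_k)^{1/2}\le2^{-k}$ for all $j\le k$. This is possible for $j=k$ because $\sqrt{n_k}\le\sqrt{2k}N_k$ and $\ell_n=o(\sqrt n)$. With these choices,
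\[
\E\|S_{n_k}^W\|_\F\le C+\sum_{l<k}C_l+\sum_{l\ge k}2^{-l}=O(\Gamma_k/k).
\]
Markov's inequality, used first conditionally on the data, gives $\hat c_{n_k}^{1/2}=O_p(\Gamma_k/k)$. By \eqref{eq:diverge}, the rejection probability at $n_k$ tends to one.
\end{proof}

\subsection{Tests for a mean in a Banach space}

Tests for functional data often use a norm of $Z_n=n^{-1/2}\sum_{i\le n}(X_i-\E X_i)$. Theorem~\ref{thm:main} identifies the norms for which scalar limit theorems suffice.

\begin{corollary}
Let $\mathbb B$ be a separable Banach space and let $(b_n)$ be a rate with $\limsup_nnb_n=\infty$. Then $\mathbb B$ is isomorphic to a Hilbert space if and only if $\|Z_n\|=O_p(1)$ for every stationary sequence in the unit ball of $\mathbb B$ that satisfies Condition~$G$ and $\beta(n)\le b_n$.
\end{corollary}

\begin{proof}
Let $\X$ be the closed unit ball, and let $\F$ be a countable weak$^\star$ dense subset of the dual unit ball. Then $\Psi_n=\|Z_n\|^2$. If $\mathbb B$ has an equivalent inner product, a multiple of it is a kernel that makes $\F$ a kernel class, and Theorem~\ref{thm:main} applies.

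Conversely, take $P$ with full support. By Theorem~\ref{thm:main}, $\F$ is a kernel class, and the set $\X_0$ is dense in $\X$. An RKHS ball is closed under pointwise limits, so the unit ball of $\Hs$ contains the restriction of the whole dual unit ball. With $\kappa=\sup_xK(x,x)$, every $x^\star\in\mathbb B^\star$ therefore satisfies
\[
\|x^\star\|=\sup_{x\in\X_0}|x^\star(x)|\le\sqrt\kappa\,\|x^\star\|_\Hs\le\sqrt\kappa\,\|x^\star\| .
\]
Thus $\mathbb B^\star$, and hence $\mathbb B$, is isomorphic to a Hilbert space.
\end{proof}

\section{Conclusion}

The strategy of \cite{FR}, which deduces the behaviour of an aggregated test from that of a single weight, characterises kernel tests. At every mixing rate that is not $O(1/n)$, it succeeds exactly for subsets of RKHS balls with bounded kernel. Small entropy does not help there, and neither does the block wild bootstrap with blocks of length $o(\sqrt n)$. At the rate $O(1/n)$ it succeeds for all classes satisfying Condition~$E$. We have not characterised the classes outside Condition~$E$ for which it succeeds at those faster rates, and we leave that question open.

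\appendix
\section{Auxiliary results}\label{sec:aux}

The first lemma adapts the standard proof of local maximal inequalities, as in \cite{vdVW11}, to sums of random measures.

\begin{lemma}\label{lem:max}
Let $\G$ be a countable class of measurable functions, bounded by $4$, that satisfies Condition~$E$, and put $\theta=1-p/2$. Let $Y_1,\ldots,Y_m$ be independent centred random signed measures, and let $V^2=\sum_j\|Y_j\|_\TV^2$.
\begin{enumerate}[label=(\alph*)]
\item $\E\|\sum_jY_j\|_\G\le C\,\E V$, where $C$ depends only on $A$ and $p$.
\item Suppose that $\E V^2\le v^2$ and $\sum_j\E Y_j(g)^2\le\rho^2$ for all $g\in\G$. Then, for every $M>0$,
\[
\E\Big\|\sum_jY_j\Big\|_\G\le C\big(\rho^\theta+M^{\theta/(2-\theta)}\big)+2\sum_j\E\big(\|Y_j\|_\G\ind_{\{\|Y_j\|_\G>M\}}\big),
\]
where $C$ depends only on $A$, $p$ and $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M\in(0,\infty]$, put $Y_j'=Y_j\ind_{\{\|Y_j\|_\G\le M\}}$, and let $e_j$ be independent uniform signs. Write $Z=\E\|\sum_je_jY_j'\|_\G$. By symmetrisation,
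\[
\E\Big\|\sum_jY_j\Big\|_\G\le2Z+2\sum_j\E\|Y_j-Y_j'\|_\G .
\]
Condition on the $Y_j$, and assume $V>0$. The process $\sum_je_jY_j'(g)$ is sub-Gaussian for the seminorm $d(g)=(\sum_jY_j'(g)^2)^{1/2}$. By the Cauchy--Schwarz inequality, $d(g)^2\le V^2\widehat Q(g^2)$, where $\widehat Q=V^{-2}\sum_j\|Y_j\|_\TV|Y_j|$ is a probability measure. Let $R=\sup_{g\in\G}d(g)$, so that $R\le4V$. Dudley's entropy bound for $\G\cup\{0\}$ gives
\[
\E_e\Big\|\sum_je_jY_j'\Big\|_\G\le C\int_0^R\sqrt{1+A(V/t)^p}\,dt\le CV^{1-\theta}R^\theta .
\]
Taking $M=\infty$ proves (a).

In the setting of (b), the last bound shows that $Z$ is finite, and H\"older's inequality gives $Z\le Cv^{1-\theta}(\E R^2)^{\theta/2}$. By symmetrisation and the contraction principle \cite[Theorem 4.12]{LT},
\[
\E R^2\le\rho^2+2\,\E\sup_{g\in\G}\Big|\sum_je_jY_j'(g)^2\Big|\le\rho^2+8MZ .
\]
If $8MZ\le\rho^2$, then $Z\le C\rho^\theta$. Otherwise $Z\le C(MZ)^{\theta/2}$, which gives $Z\le CM^{\theta/(2-\theta)}$.
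\end{proof}

\begin{lemma}\label{lem:block}
Under Conditions~$G$ and~$E$, the sums $\Sigma_T=\sum_{i=1}^T(\delta_{X_i}-P)$ satisfy
\[
\lim_{T\to\infty}T\,\Prob(\|\Sigma_T\|_\F>\eps T)=0\qquad\text{for every }\eps>0 .
\]
\end{lemma}

\begin{proof}
By the main theorem of van Handel \cite{vH}, a countable uniformly bounded class on a Polish space that is totally bounded in $L^1(Q)$ for every probability measure $Q$ has finite $L^1(Q)$ bracketing numbers for every $Q$. Condition~$E$ implies this hypothesis. So $\F$ is covered by finitely many brackets $[g_-,g_+]$ with $P(g_+-g_-)\le\eps/2$, and we may take their endpoints in $[-1,1]$.

For $f\in[g_-,g_+]$ we have $\Sigma_T(g_-)-\eps T/2\le\Sigma_T(f)\le\Sigma_T(g_+)+\eps T/2$. Summing over the finitely many endpoints $g$ gives
\[
T\,\Prob(\|\Sigma_T\|_\F>\eps T)\le\frac4{\eps^2}\sum_g\E\big(S_T(g)^2\ind_{\{S_T(g)^2>\eps^2T/4\}}\big).
\]
By Condition~$G$, the variables $S_T(g)^2$ converge in distribution, and their means converge to the mean of the limit. They are therefore uniformly integrable, and the right-hand side tends to zero.
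\end{proof}

\end{document}
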